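# The MNL-Bandit with Substitution Ignored: A Phase Transition at Conversion Rate One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MNL-Bandit problem, a seller offers assortments of $N$ products to $T$ consumers who choose according to an unknown multinomial logit model. Policies designed for this problem correct the sales data for substitution. We ask what is lost by omitting the correction and running an upper confidence bound policy on each product's raw sales per offer. When the goal is to maximize sales, the answer depends on the purchase probability $q$ of the optimal assortment. Under arbitrary constraints the regret is $\tilde O(N^{1-\alpha}T^{\alpha})$ with $\alpha=\max\{1/2,q\}$, and this exponent cannot be improved. The uncorrected policy therefore has a uniform $\tilde O(\sqrt{NT})$ guarantee exactly when $q\le 1/2$. Under a cardinality constraint the transition disappears, and the regret is $O(\sqrt{NT\log NT})$ for every capacity and all preferences.

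## 1. Introduction

### 1.1 Overview of the problem

A product sells better in weak company than in strong company, so its observed sales rate is a biased measure of its attraction. Agrawal, Avadhanula, Goyal and Zeevi (2019) identify this dependence as the main obstacle to treating products as independent bandit arms. They remove the bias by repeating each assortment until a consumer declines to buy. Their policy has regret $\tilde O(\sqrt{NT})$ when no product is more attractive than the no-purchase option.

We study the policy that this device is meant to replace. It counts offers and sales for each product, adds a confidence bonus to their ratio, and offers the assortment with the largest total. Its errors feed on themselves: a poor assortment inflates the sales rates of its members, which makes other poor assortments look good. Our question is when this feedback changes the order of the regret.

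We take all revenues to be equal, as in the experiments of Agrawal et al. and in their capacitated lower bound. With unequal revenues the policy fails for an elementary reason (Remark 1).

**Related literature.** Chen and Wang (2018) prove an $\Omega(\sqrt{NT})$ lower bound for all policies, using equal revenues and a capacity $K\le N/4$. Saha and Gaillard (2024) avoid repeating assortments, but still correct for substitution through pairwise comparisons. Caro and Gallien (2007) study assortment learning when demands really are independent.

Our policy is the combinatorial UCB rule for independent arms (Chen, Wang and Yuan 2013; Kveton et al. 2015), with a variance-sensitive bonus in the spirit of Merlis and Mannor (2019). Cooper, Homem-de-Mello and Kleywegt (2006) show that ignoring choice behavior can create self-reinforcing errors in airline revenue management.

The closest work is Yang, Ren, Dhillon and Sanghavi (2021). They analyze uncorrected UCB with a Hoeffding bonus under a cardinality constraint, for a class of models containing MNL, and prove regret $O(K^2\sqrt{NT\log T})$. Their argument relies on a single cutoff separating the offered products from the others. We know of no analysis under general constraints, where there is no such cutoff.

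### 1.2 Contributions

**Regret bounds under arbitrary constraints.** We prove a bound of $\tilde O(N^{1-\alpha}T^\alpha)$, where $\alpha=\max\{1/2,q\}$. The bias is a running average of past losses, and the exponent comes from the sharp constant in Hardy's inequality for running averages.

**Lower bounds.** For every $q>1/2$ we show that the exponent $q$ cannot be lowered. In these instances no product is more attractive than the no-purchase option, and the policy of Agrawal et al. has regret $\tilde O(\sqrt{NT})$. Their correction thus gains a polynomial factor in the worst case precisely when a majority of consumers can be induced to buy.

**Extensions.** We determine the dependence on the gap between the best and second-best assortments. Under a cardinality constraint we prove regret $O(\sqrt{NT\log NT})$. This has neither the factor $K^2$ of Yang et al. nor any dependence on the attractions.

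**Outline.** Sections 2 and 3 give the model and the policy. Sections 4 and 5 contain the upper and lower bounds, and Section 6 contains the extensions. Supporting proofs are in the appendices.

## 2. Problem formulation

**The assortment problem.** Product $i\in[N]$ has an unknown attraction $v_i\ge0$. A known family $\mathcal S$ lists the feasible assortments, and every product belongs to at least one. Write $V(S)=\sum_{i\in S}v_i$, and $x(S)=\sum_{i\in S}x_i$ for any other vector $x$. A consumer offered $S$ buys $i\in S$ with probability
$$p_i(S)=\frac{v_i}{1+V(S)},$$
and otherwise buys nothing. Set $p_i(S)=0$ for $i\notin S$. Expected sales are $R(S)=V(S)/(1+V(S))$.

Let $S^*$ be optimal. We call $q=R(S^*)$ the *conversion rate*, and put $V^*=V(S^*)=q/(1-q)$. The *loss* of $S$ is $\rho(S)=q-R(S)$. Let $m_i=(1-q)v_i$. Since $1/(1+V(S))=1-q+\rho(S)$,
$$p_i(S)=m_i+v_i\rho(S)\quad(i\in S),\qquad m(S)=q-(1+V(S))\rho(S).\tag{2.1}$$

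**The online problem.** In round $t$ the seller offers $S_t\in\mathcal S$ and observes the choice. With $\rho_t=\rho(S_t)$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\rho_t .$$
Throughout, $L=2\log(2NT)$, and $\tilde O$ hides powers of $L$.

## 3. The uncorrected policy

### 3.1 Challenges and overview

At any moment, let $h_i$ be the average loss over the rounds in which $i$ has been offered, or zero if there are none. By (2.1), the raw sales rate of $i$ estimates
$$\mu_i=m_i+v_ih_i .$$
The apparent advantage of $S$ over the optimal value is therefore
$$I(S):=\mu(S)-q=\sum_{i\in S}v_i\bigl(h_i-\rho(S)\bigr)-\rho(S).\tag{3.1}$$

This identity suggests the answer. If losses decay like $t^{\alpha-1}$, their running average is about $1/\alpha$ times the current loss. Then $I(S_t)$ is about $\rho_t\,(V^*(1/\alpha-1)-1)$, which is nonnegative exactly when $\alpha\le q$. Sections 4 and 5 justify this heuristic in both directions.

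### 3.2 Details of the policy

**Algorithm 1.** Maintain the number of offers $n_i$ and the number of sales $y_i$ of each product. In each round:

1. Set $U_i=1$ if $n_i=0$. Otherwise set
$$U_i=\min\Bigl\{1,\ \frac{(\sqrt{y_i}+3\sqrt L)^2}{n_i}\Bigr\}.$$
2. Offer any $S\in\mathcal S$ maximizing $U(S)$.
3. Observe the choice and update the counts.

**Remark 1 (Unequal revenues).** Take two products with $v=(1,1)$, revenues $r=(1,1/4)$ and no constraint. Maximizing $\sum_{i\in S}r_iU_i$ always offers both and earns $5/12$ per round. Offering only the first earns $1/2$, so the regret is linear.

## 4. Main results

**Theorem 1 (Performance bounds for Algorithm 1).** *For every instance with conversion rate $q$, and every $\alpha\in[1/2,1)$ with $\alpha>q$,*
$$\mathrm{Reg}(T)\le 1+\frac{(128NL^2)^{1-\alpha}\,T^\alpha}{\alpha-q}.$$
*In particular, with $\alpha_0=\max\{1/2,q\}$,*
$$\mathrm{Reg}(T)\le 20L^2N^{1-\alpha_0}T^{\alpha_0}.$$

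### 4.1 Proof outline

**Confidence intervals.** The indices are valid upper confidence bounds for the biased quantities $\mu_i$. Since $\mu_i\ge m_i$, the offered assortment always has index at least $q$.

**Bounding the regret.** It follows that the current loss is controlled by a confidence width and by averages of earlier losses. This feedback is a contraction in $\ell^p$ whenever $p>1+V^*$. Hölder's inequality then converts the $\ell^p$ bound into a regret bound.

The next two lemmas make these steps precise. Appendix A proves them and the theorem.

### 4.2 Upper confidence bounds

**Lemma 4.1.** *There is an event $\mathcal G$, of probability at least $1-1/(2T)$, on which at all times and for all $i$,*
$$\mu_i\le U_i\le\Bigl(\sqrt{\mu_i}+4\sqrt{L/\max\{n_i,1\}}\Bigr)^2 .$$
*On this event, $U(S_t)\ge q$ in every round.*

### 4.3 Moments of the losses

**Lemma 4.2.** *Let $p\ge2$ and $p>1+V^*$. On $\mathcal G$,*
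$$\sum_{t=1}^T\rho_t^p\le128NL^2\Bigl(1-\frac{V^*}{p-1}\Bigr)^{-p}.$$

## 5. Lower bounds and sharpness of the exponent

**Theorem 2 (Lower bound for Algorithm 1).** *Let $1/2\le\alpha<q<1$. There is $c>0$ such that, for arbitrarily large $T$, some instance with $N\le T$ and conversion rate $q$ satisfies*
$$\mathrm{Reg}(T)\ge N^{1-\alpha}T^{\alpha+c}$$
*under every tie-breaking rule. In these instances all $v_i\le1$, and $\mathcal S$ is closed under taking subsets.*

**Remark 2 (Optimality).** Consider bounds of the form $\tilde O(N^{1-\alpha}T^\alpha)$ valid for all instances with conversion rate $q\in(0,1)$ and all $T\ge N$. Capacity one gives an ordinary Bernoulli bandit, so the classical lower bound forces $\alpha\ge1/2$ (Auer et al. 2002). By Theorems 1 and 2, the least valid exponent is exactly $\max\{1/2,q\}$.

The last two properties in Theorem 2 are those used in the regret analysis of Agrawal et al. Their policy thus has regret $\tilde O(\sqrt{NT})$ on the same instances.

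### 5.1 Proof overview

We want products to pass through assortments with slowly decreasing losses $\lambda_1>\lambda_2>\cdots$, staying for increasing durations $\tau_1<\tau_2<\cdots$. A single chain of assortments does not work. Once its products have inflated indices, the policy skips to the best assortment containing them.

We therefore place products on a grid and use the lines in direction $k$ as the assortments of level $k$. The grid is processed depth first. While a line waits for its turn, at most one of its cells is heavily inflated, which is too little to attract the policy. Each line also contains a *key*, whose index is raised when the line's turn comes. Auxiliary assortments raise these indices in the required order.

### 5.2 Construction of the instance

**Constants.** Fix $a\in(\alpha,q)$, and put
$$\zeta=\frac13\Bigl(V^*-\frac a{1-a}\Bigr),\qquad \kappa=\frac{1-q}2,\qquad \mathcal V(\lambda)=\frac{q-\lambda}{1-q+\lambda}.$$
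An assortment has loss $\lambda$ when its total attraction is $\mathcal V(\lambda)$. For $\gamma>1$ and an integer $d\ge2$, define
$$\theta=\gamma^{a-1},\qquad g_j=\frac{\sum_{l=0}^j\gamma^{-l}\theta^{-l}}{\sum_{l=0}^j\gamma^{-l}},\qquad \bar g=\frac1d\sum_{j=0}^{d-1}g_j,\qquad W=\frac1{\bar g-1}.$$
The $g_j$ increase from $1$ to $(1-\gamma^{-1})/(1-\gamma^{-a})$, and this limit tends to $1/a$ as $\gamma\downarrow1$. We can thus choose $\gamma$, then $d$, then an integer $w\ge2$, so that
$$W\le V^*-2\zeta,\qquad \frac1d\sum_{j=0}^{d-2}g_j>\theta\bar g,\tag{5.1}$$
$$(1+V^*)(\theta^{-1}-1)\le\frac{\zeta\kappa}4,\qquad \frac{V^*\theta^{-d}}w\le\frac{\zeta\kappa}4.\tag{5.2}$$
Let $C_0=\theta^{-d}\bigl(1+(2+V^*)/\min\{\zeta,W\}\bigr)$. Choose $\lambda_0>0$ so small that
$$\mathcal V(C_0\lambda_0)\ge V^*-\min\{\zeta,\,W/(wd)\}.\tag{5.3}$$

Finally, let $b$ be a large constant and let the integer $D$ tend to infinity. For integers $k$, put
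$$\delta=b^{-D},\qquad \xi=\delta^3,\qquad \lambda_k=\lambda_0\theta^k,\qquad \tau_k=L\delta^{-10}\gamma^k .$$
Here and in Appendix B, implied constants depend on $q$ and $a$ only, and $D$ is sufficiently large in terms of $q,a,b$.

A *block* of attraction $z\le V^*$ consists of $\lceil V^*\rceil$ products, each of attraction $z/\lceil V^*\rceil$. The family $\mathcal S$ consists of the following *listed* assortments and their subsets.

**The optimum.** $S^*$ is one block of attraction $V^*$, used nowhere else.

**Lines.** For each cell $x\in[w]^D$ and each $2-d\le j\le D$, create a *core block* $A(x,j)$ of attraction $W/(wd)$. Those with $j\le0$ are called *seeds*.

A line $\ell$ of level $k\in[D]$ is a set of $w$ cells differing only in coordinate $k$. Give it a *key block* $Z_\ell$ of attraction $\mathcal V(\lambda_k)-W\ge\zeta$. List the assortment
$$O_\ell=Z_\ell\cup\bigcup_{x\in\ell}\ \bigcup_{j=0}^{d-1}A(x,k-j),$$
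whose loss is $\lambda_k$.

**Triggers.** Seeds and keys are called *targets*. We order them recursively. A subcube of dimension $k$ is obtained by fixing coordinates $k+1,\dots,D$. For a cell, list its seeds. For a subcube of dimension $k\ge1$, list the targets of its $w$ subcubes of dimension $k-1$ in turn, and then the keys of its level-$k$ lines.

Number the targets $1,\dots,J$ in this order, and let $\epsilon_i=3(J+1-i)\xi$. Each target has three parameters:

| Target | $\lambda^-$ | $\lambda^+$ | $n^+$ |
|---|---|---|---|
| Key of level $k$ | $(1-\kappa)\lambda_k$ | $\lambda_k$ | $\tau_0$ |
| Seed $A(x,j)$ | $\lambda_{j+d}$ | $\lambda_0g_{-j}$ | $\sum_{l=j}^0\tau_l$ |

For target $i$, of attraction $z$, create a *fuel block* of attraction $f=\mathcal V(\lambda^+)-z\ge\min\{\zeta,W\}$. List the *trigger* $G_i$, the union of the target and its fuel. Its loss is $\lambda^+$. Define
$$Q=z(\lambda^+-\lambda^-),\quad P=\lambda^++Q+\epsilon_i,\quad \lambda^F=\lambda^++\frac Pf,\quad n^F=\frac{n^+\lambda^+}{Q}.$$

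**Homes.** For each core, key and fuel block, list a *home*. It consists of that block, a private filler block, and a private *timer* of $M$ products of attraction zero. The filler is chosen to give the loss shown.

| Block | Loss of its home | $M$ |
|---|---|---|
| $A(x,j)$ | $\lambda_{j+d}$ | $\lceil\delta^{-8}\rceil$ |
| Key of level $k$ | $(1-\kappa)\lambda_k$ | $\lceil\delta^{-8}\rceil$ |
| Fuel | $\lambda^F$ | $\lceil n^F\lambda^F/(9L)\rceil$ |

Take $b>\max\{w,1/\theta\}$. Then $J\le1/\delta$, and all listed losses except that of $S^*$ lie in $[\delta,C_0\lambda_0]$. By (5.3), all fillers have nonnegative attraction. Moreover,
$$\epsilon_i+\xi\le4\delta^2,\qquad P,Q,\lambda^F=\Theta(\lambda^+),\qquad n^+,n^F=\Theta(\tau_0).\tag{5.4}$$
The factor $L$ cancels in the timer sizes, so the instance does not depend on $T$. It has $N=O(Dw^D\delta^{-10})$ products. All indices are positive, so the policy offers only listed assortments.

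### 5.3 Proof of Theorem 2

Appendix B proves that the policy follows the intended schedule.

**Lemma 5.1.** *For a sufficiently large constant $b$, the following hold on $\mathcal G$.*

1. *Each home and trigger is offered $O(\tau_0)$ times. Each level-$k$ line is offered at most $2\tau_k$ times.*
2. *If $S^*$ is offered more than $n_0=\lceil L\delta^{-7}\rceil$ times, each level-$D$ line is offered at least $\tau_D/2$ times.*

Take $T=\lceil D^2(w\gamma)^D\delta^{-10}\rceil$. Then $N\le T$ and $L=O(D\log b)$. There are $O(Dw^D)$ homes and triggers, and $w^{D-1}$ lines of each level. By part 1, these occupy $O(L(w\gamma)^D\delta^{-10})=o(T)$ rounds. Hence part 2 applies, and
$$\mathrm{Reg}(T)\ge\tfrac14w^{D-1}\tau_D\lambda_D=\Omega\bigl(w^D\delta^{-10}\gamma^{aD}\bigr).\tag{5.5}$$
On the other hand, $N^{1-\alpha}T^\alpha=O(D^2w^D\delta^{-10}\gamma^{\alpha D})$. The ratio is $\Omega(\gamma^{(a-\alpha)D}/D^2)$. Since $\log T=O(D\log b)$, this exceeds $T^c$ for some $c>0$. ∎

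Regret is continuous in $v$ for fixed $T$, so the zero attractions can be replaced by small positive ones.

## 6. Extensions

### 6.1 Well-separated instances

Let $\Delta$ be the least positive loss of a feasible assortment. The same transition appears in the dependence on $\Delta$.

**Corollary 6.1.** *If $s\ge1$ and $s>V^*$, then*
$$\mathrm{Reg}(T)\le1+128\Bigl(\frac s{s-V^*}\Bigr)^{s+1}\frac{NL^2}{\Delta^s}.$$
*If $1\le s<V^*$, no bound $\tilde O(N/\Delta^s)$ holds for all instances with that value of $V^*$.*

*Proof.* For the first claim, use $\rho_t\le\rho_t^{s+1}/\Delta^s$ and Lemma 4.2. For the second, use Section 5.2 with $s<a/(1-a)<V^*$. There $\Delta=\Omega(\theta^D)$, so $N/\Delta^s=O(Dw^D\delta^{-10}\gamma^{(1-a)sD})$. This is smaller than (5.5) by a factor exponential in $D$, whereas $L$ is linear in $D$. ∎

### 6.2 Removing the transition under cardinality constraints

Let $\mathcal S=\{S:|S|\le K\}$. Algorithm 1 then offers the $K$ products with the largest indices.

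**Theorem 3 (Performance bounds under cardinality constraints).** *There is an absolute constant $C$ such that, for all $N,K,T$ and all attractions,*
$$\mathrm{Reg}(T)\le C\sqrt{NT\log(2NT)}.$$

For $K\le N/4$ and $T\ge N$, this matches the lower bound of Chen and Wang up to the logarithmic factor.

**Proof outline.** As Yang et al. observed, optimal products become permanent members of the assortment as the cutoff falls below their purchase probabilities. Until three quarters of them are permanent, we bound the regret by a telescoping argument. Afterwards, suboptimal products carry at most a quarter of the offered attraction. They receive at most a quarter of any new bias, which makes the feedback a contraction. Appendix C gives the proof.

## 7. Conclusions and future work

**Summary and main insights.** For sales maximization, ignoring substitution preserves the $\sqrt{NT}$ rate under a cardinality constraint, and under any constraint if at most half of the consumers buy. Otherwise the worst-case exponent equals the conversion rate. It is not enough for no purchase to be the most likely single outcome.

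**Limitations and future research.** Our hard instances have $N$ polynomial in $T$, and we do not know the sharp rate for fixed $N$. We also do not claim that their constraints are totally unimodular. It remains open whether the transition occurs for matroids or for assignment constraints.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 4.1

Let $\Lambda_i$ be the sum of $p_i(S_s)$ over the rounds so far, so that $\Lambda_i=n_i\mu_i$. For $|\sigma|\le1$ we have $e^\sigma-1-\sigma\le\sigma^2$. Hence $\exp(\sigma(y_i-\Lambda_i)-\sigma^2\Lambda_i)$ is a nonnegative supermartingale starting at one. It ever reaches $e^L$ with probability at most $e^{-L}$.

Take a union bound over $i$ and $\sigma=\pm1/k$, $k\in[T]$. With probability at least $1-1/(2NT)$, at all times,
$$|y_i-\Lambda_i|\le\min_{k\in[T]}\bigl(\Lambda_i/k+kL\bigr)\le2\sqrt{\Lambda_iL}+L .$$
Completing squares gives $\sqrt{\Lambda_i}\le\sqrt{y_i}+3\sqrt L\le\sqrt{\Lambda_i}+4\sqrt L$. Since $\mu_i\le1$, the stated bounds follow when $n_i\ge1$. They are immediate when $n_i=0$. Finally, $U(S_t)\ge U(S^*)\ge m(S^*)=q$. ∎

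### A.2 Proof of Lemma 4.2

Evaluate $n_i$, $h_i$ and $\mu_i$ at the start of round $t$, and put $D_t=\sum_{i\in S_t}L/\max\{n_i,1\}$. Lemma 4.1 and the Euclidean triangle inequality give
$$\sqrt q\le\sqrt{\mu(S_t)}+4\sqrt{D_t}.$$
Thus $q-\mu(S_t)\le B_t:=\min\{1,8\sqrt{D_t}\}$. By (3.1),
$$(1+V(S_t))\rho_t\le B_t+\sum_{i\in S_t}v_ih_i .\tag{A.1}$$
Summing a harmonic series for each product gives
$$\sum_tB_t^p\le\sum_tB_t^2\le64NL(2+\log T)\le128NL^2 .\tag{A.2}$$

Fix $i$. Let $a_1,\dots,a_n$ be the losses in the rounds offering $i$, and let $\bar a_k$ be the average of the first $k$, with $\bar a_0=0$. At the $k$th offer, $h_i=\bar a_{k-1}$. Hardy's inequality (Hardy, Littlewood and Pólya 1952, Theorem 326) states that, for nonnegative sequences and $p>1$,
$$\sum_k\bar a_k^p\le\Bigl(\frac p{p-1}\Bigr)^p\sum_ka_k^p .$$
With Hölder's inequality, this yields $\sum_ka_k^{p-1}\bar a_{k-1}\le\frac p{p-1}\sum_ka_k^p$.

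Multiply (A.1) by $\rho_t^{p-1}$, sum over $t$, and apply the last bound to each product:
$$\sum_t(1+V(S_t))\rho_t^p\le\sum_tB_t\rho_t^{p-1}+\frac p{p-1}\sum_tV(S_t)\rho_t^p .$$
Since $V(S_t)\le V^*$, Hölder's inequality gives
$$\Bigl(1-\frac{V^*}{p-1}\Bigr)\|\rho\|_p^p\le\|B\|_p\|\rho\|_p^{p-1}.$$
Now use (A.2). ∎

### A.3 Putting it all together

Take $p=1/(1-\alpha)$. Then
$$1-\frac{V^*}{p-1}=\frac{\alpha-q}{\alpha(1-q)}\ge\alpha-q .$$
On $\mathcal G$, combine Lemma 4.2 with $\sum_t\rho_t\le T^\alpha\|\rho\|_p$. The complement of $\mathcal G$ contributes at most one. This proves the first bound.

For the second, take $\alpha=\alpha_0+1/L$ and use $T^{1/L}\le\sqrt e$. If this $\alpha$ is at least one, use $\mathrm{Reg}(T)\le T\le\sqrt e\,T^{\alpha_0}$ instead. ∎

## Appendix B. Proof of Lemma 5.1

We work on $\mathcal G$. Products in a block share the same offer count and the same $h$.

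### B.1 Homes and triggers

Every timer has at least $\delta^{-8}$ products. A home offered fewer than $n_0$ times therefore has index at least $9/\delta$. Listed assortments other than homes have index $O(1)$. So every home is offered $n_0$ times before anything other than a home is offered.

After $n_0$ offers of a product, Lemma 4.1 gives $U_i-\mu_i=O(\delta^{7/2})$. A listed assortment has $O(1)$ products outside its timer. Once all its products have been offered $n_0$ times,
$$I(S)\le U(S)-q-\frac{9LM}{n}\le I(S)+\xi.\tag{B.1}$$
Here $n$ is the number of offers of $S$, and the timer term is present only for homes. Recall that an offered assortment has $U(S)\ge q$.

**Core and key homes.** Every listed assortment containing $A(x,j)$ has loss at most $\lambda_j$. By (5.2) and $\zeta\kappa<1$, its home has
$$I\le \frac W{wd}\lambda_j-\lambda_{j+d}\le-\frac{\lambda_{j+d}}2 .$$
A level-$k$ key has $h\le\lambda_k$, so its home has $I\le V^*\kappa\lambda_k-(1-\kappa)\lambda_k=-\lambda_k/2$. In both cases $I\le-\delta/2$. By (B.1),
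$$\text{each core or key home is offered }O(L\delta^{-9})=O(\delta\tau_0)\text{ times.}\tag{B.2}$$

**Fuel homes.** A fuel block has $h\le\lambda^F$, so its home has $I\le-\lambda^F$. By (B.1), it is offered at most $(1+O(\delta))n^F$ times.

**Triggers.** Suppose the fuel's home has been offered $n$ times and the trigger $s$ times. The target always has $h\le\lambda^+$, so
$$I(G_i)\le\frac{Pn}{n+s}-\lambda^+ .$$
An offer requires $I(G_i)\ge-\xi$, hence $s\le n(Q+\epsilon_i+\xi)/(\lambda^+-\xi)$. By (5.4),
$$\text{each trigger is offered at most }(1+O(\delta))n^+\text{ times.}\tag{B.3}$$

### B.2 The schedule

Stage $i\le J$ *opens* when $G_i$ is first offered. Stage $J+1$ opens at offer number $n_0+1$ of $S^*$. Stage $i$ is *closed* once stage $i+1$ has opened. The stage of a line is that of its key.

Put $\delta_k=C_1^{k+1}\delta$, where $C_1\ge1$ is a sufficiently large constant. Take $b>C_1$, so that $\delta_D\to0$. None of the implied constants below depends on $C_1$. We prove the following by induction over rounds.

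- **(P1)** Stages open in the order $1,2,\dots$.
- **(P2)** No line is offered before its stage opens.
- **(P3)** Each trigger has at most $(1+\delta_0)n^+$ offers. Once its stage is closed, it has at least $(1-\delta_0)n^+$.
- **(P4)** Each level-$k$ line has at most $(1+\delta_k)\tau_k$ offers. Once its stage is closed, it has at least $(1-\delta_k)\tau_k$.

These properties and Section B.1 imply the lemma. Assume they hold before the current round.

For a seed $A(x,j)$, we count $s$ offers of its trigger as $s\tau_l/n^+$ offers at loss $\lambda_l$, for each $l=j,\dots,0$. This preserves both its offer count and its total loss. With this convention, (P3) and (P4) give the following.

> **(H)** Suppose all stages in the subcube of dimension $k-1$ containing $x$ are closed. For $0\le j<d$, the block $A(x,k-j)$ has had $(1\pm\delta_{k-1})\tau_{k-l}$ offers at loss $\lambda_{k-l}$, for each $l=1,\dots,j$. Its other offers were at home or in lines of level at least $k$, all at losses at most $\lambda_k$.

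**Proof of (P1).** If stage $i\le J$ has not opened, (P1) and (P2) show that its target and fuel have been offered only at home. Thus $I(G_i)=P-Q-\lambda^+=\epsilon_i$. Likewise, $I(S^*)=0=\epsilon_{J+1}$. Consecutive $\epsilon_i$ differ by $3\xi$, so by (B.1) only the first unopened stage can open.

Since the policy maximizes the index, we also have
$$U(S)-q\le\epsilon_i+\xi\quad\text{for all listed }S,\text{ in the round opening stage }i.\tag{B.4}$$

**Proof of (P2).** Let $\ell$ be a level-$k$ line whose stage has not opened. Its key has $h=(1-\kappa)\lambda_k$. Its cells lie in distinct subcubes of dimension $k-1$, and the stages of each subcube are consecutive. With at most one exception, each of these subcubes has either all its stages closed or none opened.

If none has opened, the blocks $A(x,k-j)$ in that cell have $h<\lambda_k$. If all are closed, (H) gives $h\le(1+o(1))\lambda_{k-1}g_{j-1}$ for $j\ge1$, and $h\le\lambda_k$ for $j=0$. In either case,
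$$h\le(1+o(1))\lambda_kg_j/\theta .$$
In the exceptional cell, $h\le\theta^{-d}\lambda_k$. Using $W\bar g=1+W$ and (5.2),
$$\begin{aligned}
\frac{I(O_\ell)}{\lambda_k}
&\le W\Bigl(\frac{\bar g}\theta-1\Bigr)+\frac{W\theta^{-d}}w-\zeta\kappa-1+o(1)\\
&=(1+W)(\theta^{-1}-1)+\frac{W\theta^{-d}}w-\zeta\kappa+o(1)\ \le\ -\frac{\zeta\kappa}2+o(1).
\end{aligned}$$
Since $\xi=o(\lambda_k)$, the line has index below $q$ and is not offered.

**Proof of (P3).** The upper bound is (B.3). When stage $i$ opened, the fuel's home had $I=-\lambda^F$. By (B.1) and (B.4), it had already been offered at least $(1-O(\delta))n^F$ times.

Now consider the round opening stage $i+1$. Let $n$, $n'$ and $s\ge1$ count the offers of the fuel's home, the target's home and $G_i$. Outside its home, the target has been offered only at loss $\lambda^+$, and at least $s$ times. By (B.4),
$$\epsilon_i>I(G_i)\ge\frac{Pn}{n+s}-\frac{Qn'}{n'+s}-\lambda^+
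=\epsilon_i+s\Bigl(\frac Q{n'+s}-\frac P{n+s}\Bigr).$$
Together with (B.2) and (5.4), this gives
$$s>\frac{Qn-Pn'}{\lambda^++\epsilon_i}\ge(1-O(\delta))n^+ .$$

**Proof of (P4).** For $u\ge0$, define
$$\phi(u)=\frac Wd\sum_{j=1}^{d-1}\frac{\sum_{l=1}^j\gamma^{-l}(\theta^{-l}-1)}{u+\sum_{l=1}^j\gamma^{-l}} .$$
This function is smooth and has a negative derivative. Also $\phi(1)=W(\bar g-1)=1$, and (5.1) gives
$$\phi(0)=\frac Wd\sum_{j=0}^{d-2}\Bigl(\frac{g_j}\theta-1\Bigr)>1+\frac Wd .\tag{B.5}$$

Let $\ell$ be a level-$k$ line whose stage has opened, and suppose it has been offered $u\tau_k$ times. Statement (H) applies to all its cells. Its key and its blocks $A(x,k)$ have $h\le\lambda_k$. For the other blocks, discarding offers at losses below $\lambda_k$ can only raise $h$. Therefore
$$I(O_\ell)/\lambda_k\le\phi(u)-1+O(\delta_{k-1}).$$
An offer requires $I(O_\ell)\ge-\xi$, hence $u\le1+O(\delta_{k-1})$. One further offer adds $1/\tau_k\le\delta$ to $u$. This proves the upper bound.

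Consider the round in which the stage closes. By (P2), no higher-level line through a cell of $\ell$ has been offered. By (P3) and (B.2), the key has $h\ge(1-O(\delta))\lambda_k$. Each block $A(x,k-j)$ with $j\ge1$ has had $\Omega(\tau_0)$ offers away from home, so its home offers change $h$ by $O(\delta\lambda_k)$. The blocks $A(x,k)$ have total attraction $W/d$, and by (B.2) each satisfies
$$h-\lambda_k\ge-\lambda_k\min\{1,O(\delta/u)\}.$$
Combining these facts with (B.4),
$$4\delta\ge\frac{I(O_\ell)}{\lambda_k}\ge\phi(u)-1-O(\delta_{k-1})-\frac Wd\min\{1,O(\delta/u)\}.$$
By (B.5), $u$ is at least a positive constant. The last term is then $O(\delta)$, so $\phi(u)\le1+O(\delta_{k-1})$ and $u\ge1-O(\delta_{k-1})$.

Choosing $C_1$ larger than the implied constants completes the induction. ∎

## Appendix C. Proof of Theorem 3

The regret is zero if $K\ge N$, so assume $K<N$ and work on $\mathcal G$. Order the products so that $v_1\ge\dots\ge v_N$, and take $S^*=[K]$.

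After $t$ rounds, let $n_j(t)$ be the offer count of $j$ and let $\Lambda_j(t)=\sum_{s\le t}p_j(S_s)$. Define
$$\mathcal R(t)=\sum_{s\le t}\rho_s=tq-\sum_j\Lambda_j(t),\qquad b_i(t)=t-n_i(t),$$
$$u(t)=\frac1K\sum_{i\le K}b_i(t)=\frac1K\sum_{j>K}n_j(t)\le t .$$
In this appendix, $M=NL$ and $\Phi(t)=10\sqrt{Mt}+25M$.

### C.1 The cutoff

This subsection adapts the argument of Yang et al. (2021) to our index.

Let $\beta_t$ be the largest index of a product left out in round $t$. Indices of products left out do not change, so $\beta_t$ is nonincreasing from $\beta_1=1$. For $i\le K$, let $t_i$ be the last round with $\beta_t\ge m_i$. Then $1\le t_1\le\dots\le t_K$. Since $U_i\ge m_i$, product $i$ is always offered after $t_i$. Hence $b_i(t)\le t_i$.

Let $0\le x\le\beta_t$. At its last offer up to round $t$, product $j$ had index at least $x$. Lemma 4.1 gives $\sqrt{x\,n_j(t)}\le\sqrt{\Lambda_j(t)}+5\sqrt L$. By the triangle inequality, $\sqrt{x\,n(A)}\le\sqrt{\Lambda(A)}+5\sqrt M$ for every set $A$. Since $\Lambda(A)\le t$,
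$$x\,n(A)-\Lambda(A)\le\min\Bigl\{\Phi(t),\ 10\sqrt{Mx\,n(A)}\Bigr\}.\tag{C.1}$$

Apply this with $t=t_i$, $x=m_i$ and $A=\{i,\dots,N\}$. For $j<i$, use $\Lambda_j\ge n_jm_j$ and $b_j\le t_j$. Since $\sum_jn_j=Kt$, we obtain
$$\mathcal R(t_i)+t_iH_i\le\Phi(t_i)+E_i,\tag{C.2}$$
where
$$H_i=\sum_{j=i+1}^K(m_i-m_j),\qquad E_i=\sum_{j<i}t_j(m_j-m_i).$$

### C.2 The first three quarters

Put $\sigma_i=\sum_{j\le i}t_j$ and $Z_i=(K-i+1)E_i+\sigma_{i-1}H_i$. For $i<K$,
$$E_{i+1}=E_i+\sigma_i(m_i-m_{i+1}),\qquad H_i=H_{i+1}+(K-i)(m_i-m_{i+1}).$$
These identities and (C.2) give $Z_{i+1}-Z_i=t_iH_i-E_i\le\Phi(t_i)$. Since $Z_1=0$, it follows that $(K-i+1)E_i\le(i-1)\Phi(t_i)$. Using (C.2) again,
$$t_iH_i\le\frac K{K-i+1}\Phi(t_i).$$

Let $k=\lceil3K/4\rceil$. For $i<k$ we have $H_i\ge(K/4)(m_i-m_k)$, and hence
$$m_i-m_k\le\frac{16\,\Phi(t_i)}{Kt_i}.$$
Since $\Phi(t)/t$ decreases and $b_i\le t_i$, we get $b_i(m_i-m_k)\le16\Phi(b_i)/K$. This also holds for $k\le i\le K$, where the left side is nonpositive. By concavity,
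$$\sum_{i\le K}b_i(t)(m_i-m_k)\le16\Phi(u(t)).\tag{C.3}$$

Since $m(S^*)<1$, we have $m_k\le2/K$. The second bound in (C.1) therefore gives
$$\sum_{j>K}\bigl(x\,n_j(t)-\Lambda_j(t)\bigr)\le2\Phi(u(t))\qquad\text{for }0\le x\le\min\{\beta_t,m_k\}.\tag{C.4}$$
Now $\mathcal R\le\sum_{i\le K}b_im_i-\sum_{j>K}\Lambda_j$. Apply (C.3) and (C.4) at $t=t_k$ with $x=m_k$. Writing $\omega(t)=\sqrt{M(u(t)+M)}$, we conclude that
$$\mathcal R(t_k)\le18\Phi(u(t_k))\le630\,\omega(t_k).\tag{C.5}$$

### C.3 The last quarter

Let $Y(t)=\sum_{s\le t}(1+V(S_s))\rho_s$. By (2.1),
$$Y(t)=\sum_{j>K}n_j(t)(m_K-m_j)+\sum_{i\le K}b_i(t)(m_i-m_K).\tag{C.6}$$
By (C.5), $Y(t_k)\le630(1+V^*)\omega(t_k)$.

For $s>t_k$, the assortment $S_s$ contains $[k]$. Thus $V(S_s)\ge3V^*/4$ and $V(S_s\setminus S^*)\le V(S_s)/4$. For $t\ge t_k$, (2.1) gives
$$\sum_{j>K}(\Lambda_j-n_jm_j)=\sum_{s\le t}V(S_s\setminus S^*)\rho_s\le Y(t_k)+Y(t)/4 .$$
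Define
$$\eta=\max_{t_k\le t\le t_K}\frac{Y(t)}{\omega(t)},\qquad \Gamma=702(1+V^*)+\frac\eta4 .$$
Adding (C.4), we find that for $t_k\le t\le t_K$ and $0\le x\le\min\{\beta_t,m_k\}$,
$$\sum_{j>K}n_j(t)(x-m_j)+2M\le\Gamma\omega(t).\tag{C.7}$$
Taking $x=m_K$ bounds the first sum in (C.6) by $\Gamma\omega(t)$.

In the second sum, the rounds up to $t_k$ contribute at most $Y(t_k)$. In a round $s\in(t_k,t]$, exactly $K(u(s)-u(s-1))$ optimal products are left out. Each has $m_i\le\min\{\beta_s,m_k\}$ and $K(m_i-m_K)\le2$. So (C.7), at time $s$ with $x=m_i$, gives
$$K(u(s)+M)(m_i-m_K)\le\Gamma\omega(s).$$
Round $s$ therefore contributes at most
$$\Gamma\sqrt M\,\frac{u(s)-u(s-1)}{\sqrt{u(s)+M}}\le2\Gamma\bigl(\omega(s)-\omega(s-1)\bigr).$$
Summing gives $Y(t)\le Y(t_k)+3\Gamma\omega(t)$. Hence $\eta\le2736(1+V^*)+3\eta/4$, so $\eta=O(1+V^*)$.

There is no loss after $t_K$. Therefore
$$\mathcal R(T)\le\mathcal R(t_k)+\frac{4\,Y(t_K)}{3(1+V^*)}=O\Bigl(\sqrt{M(T+M)}\Bigr).$$
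This is $O(\sqrt{MT})$ when $T\ge M$. When $T<M$, use $\mathcal R(T)\le T\le\sqrt{MT}$. The complement of $\mathcal G$ adds at most one to the regret. ∎
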